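# How weights select the true signal in penalized alternating projections with an overestimated rank

Claude

*Autonomous unpublished manuscript*

**Abstract** The penalized method of alternating projections (pMAP) has been observed to complete spectrally sparse signals correctly when its rank parameter is too large. Yet the problem it is then given typically has a continuum of exact solutions, all of them fixed points of the method. We prove that the weights can select the true one. Our setting is a noiseless signal of length $n$ whose square Hankel matrix is incoherent and well conditioned, with each sample observed independently with a fixed probability $p\in(0,1)$. Take the usual anti-diagonal weights and a penalty equal to a small constant times $1/n$. For large $n$, with high probability, pMAP converges from the zero-filled data to the true signal for every rank parameter between the true rank and a constant multiple of $(\log n)^{1/5}$. The convergence is linear, with a factor close to $1-p$ for all these ranks. This follows from a deterministic theorem for weights that, on average, increase slightly towards the two ends of the signal. That theorem fails for constant weights, even when only one sample is missing.

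**Keywords** Hankel matrix · Alternating projections · Overestimated rank · Implicit regularization · Linear convergence

**Mathematics Subject Classification** 15A83 · 47B35 · 65F55 · 90C26

## 1 Introduction

This paper concerns the weighted Hankel matrix completion problem

$$\min\ \tfrac12\|W\circ(X-A)\|^2,\quad\text{s.t.}\quad X\in\mathbb M_r\cap\mathbb H, \tag{1}$$

where $\mathbb H$ is the space of complex $k\times k$ Hankel matrices, $\mathbb M_r$ is the set of matrices of rank at most $r$, $\|\cdot\|$ is the Frobenius norm and $\circ$ is the entrywise product. Put $n:=2k-1$ and $\mathcal H(x):=(x_{i+j-1})_{i,j=1}^k$ for $x\in\mathbb C^n$. The unknown matrix $X^\star=\mathcal H(x^\star)$ has rank $s\le r$. The weight matrix is $W=\mathcal H(\omega)$, where $\omega_t>0$ on the set $\Omega$ of observed indices and $\omega_t=0$ elsewhere. The data matrix is $A=\mathcal H(\delta\circ x^\star)$, where $\delta$ is the indicator of $\Omega$.

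Shen, Chen, Qi and Xiu [13] proposed pMAP for (1). With a penalty $\rho>0$, its iterations $\nu=1,2,\dots$ are

$$L^\nu\in\mathcal P_{\mathbb M_r}(X^{\nu-1}),\qquad X^\nu=\mathcal H(\theta)\circ A+\mathcal H(1-\theta)\circ\Pi_{\mathbb H}(L^\nu),\qquad \theta_t:=\frac{\omega_t^2}{\rho+\omega_t^2}. \tag{2}$$

Here $\mathcal P_{\mathbb M_r}$ is the set of nearest points in $\mathbb M_r$, and $\Pi_{\mathbb H}$ averages the anti-diagonals. We ask *which solution of (1) this iteration selects when $r>s$*.

### 1.1 Overestimated rank in signal recovery

Let $w_t:=\min\{t,2k-t\}$ be the length of the $t$-th anti-diagonal. Test (c) of [13, Sect. 5.2] uses $\omega_t=\delta_t/\sqrt{w_t}$, a signal of rank 15 and length 3999, and 30% of its samples. pMAP succeeded in every trial for ranks from 15 to 30, while the success rates of two competing methods fell to about 40%.

This is surprising, because (1) does not determine $X^\star$. Suppose that $t\notin\Omega$ and $w_t\le r-s$. Changing $x_t^\star$ raises the rank by at most $w_t$ and does not affect the data. Hence a whole line of exact solutions passes through $X^\star$, and each is a fixed point of (2). If samples are observed independently with probability $p$, such an index exists with probability $1-p^{2(r-s)}$. In that case pMAP is not a contraction on any neighbourhood of $X^\star$. The linear convergence theorem [13, Thm. 3] does not apply either, as it requires $W>0$.

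### 1.2 On existing guarantees

The recovery theorems for projected gradient descent [2] and fast iterative hard thresholding [3] take the true rank as input. Nuclear norm minimization [4] needs no rank, but it solves a different, convex problem. These results require far fewer samples than ours. Local theory for alternating projections [5, 7] assumes transversality, and convergence to some point of an intersection does not identify that point.

For unstructured matrices, linear convergence with an enlarged rank is known under restricted convexity or isometry at the enlarged rank [6, 17]. A restricted isometry is also used in the recent Hankel method of [15]. Such hypotheses force the solution to be unique. A second line of work shows that overparameterized gradient descent reaches an accuracy governed by the size of its small initialization; see [8, 14] for sensing and [10] for completion. This line is the closest to our question.

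We know of no earlier theorem in which a method for (1) recovers $X^\star$ exactly although $X^\star$ is a non-isolated solution.

### 1.3 Our approach and main contributions

We follow the direction of the error as well as its size. A wrong solution of the kind above is reached when one of the $r-s$ spare singular directions settles in a corner of the matrix. Suppose that $\theta_t$ increases, on average, towards the ends of the signal. Errors near the ends are then damped faster than errors in the middle. Moreover, multiplication by a varying sequence keeps creating new singular values comparable to the error. These occupy all the spare directions, so the truncation discards whatever accumulates in the unobserved corners.

For an incoherent, well-conditioned $X^\star$ (Assumption 1), we establish the following.

(i) Suppose $\theta$ is close, in Fourier bias, to a profile with a small nonzero slope of this kind, and $k$ is large. The required closeness and size depend on $r$. Then pMAP started from zero converges linearly to $X^\star$, with rate bounds independent of $r$ (Theorem 1).

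(ii) Take the weights of [13], random sampling of fixed density and a small penalty of order $1/n$. With high probability for large $n$, the same conclusion holds from the zero-filled start for all $s\le r\le c(\log n)^{1/5}$. It survives the deletion of any $n^{2/3}$ further samples (Corollary 1).

(iii) The slope in (i) cannot be dropped. With one end sample missing, constant weights give a wrong limit, while slightly tilted weights give the right one for large $k$ (Proposition 1).

Section 2 studies the averaging step and Sect. 3 the truncation step. Section 4 contains the recovery results, and Sect. 5 concludes.

## 2 Weighted anti-diagonal averaging

### 2.1 Notation and assumptions

We write $\langle B,B'\rangle:=\operatorname{Re}\operatorname{tr}(B^HB')$. The spectral and nuclear norms are $\|\cdot\|_2$ and $\|\cdot\|_*$. Put $u_t:=w_t/k\in(0,1]$. The *Fourier bias* of $\psi\in\mathbb R^n$ is

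$$[\psi]:=\frac1k\sup_{\alpha\in\mathbb R}\Big|\sum_{t=1}^n\psi_te^{\mathrm it\alpha}\Big|.$$

**Assumption 1** For a constant $K\ge1$, the compact singular value decomposition $X^\star=U_\star\Sigma_\star V_\star^H$ satisfies $0<\|X^\star\|\le K\sigma_s(X^\star)$, and every row of $U_\star$ and $V_\star$ has norm at most $K/\sqrt k$.

These are the usual conditioning and incoherence hypotheses [2, 3]. They hold with $K$ independent of $k$ for a fixed number of undamped, well-separated sinusoids with comparable amplitudes.

**Assumption 2** For constants $p\in(0,1)$, $\beta\in(0,p/4]$ and $\eta\in(0,1)$, there is $h\in C^1[0,1]$ such that

$$h(0)=p,\qquad \beta/4\le-h'\le\beta,\qquad [\theta-h(u)]\le\eta .$$

Both assumptions are in force in Sects. 2 and 3. Since (2) is homogeneous in the data and the iterates, we normalize $\|X^\star\|=1$ in all proofs.

Let $S_t(B):=\sum_{i+j-1=t}B_{ij}$. For $\psi\in\mathbb R^n$, define the self-adjoint operator $\mathcal D_\psi B:=\mathcal H(\psi)\circ\Pi_{\mathbb H}(B)$. Then

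$$\langle\mathcal D_\psi B,B'\rangle=\operatorname{Re}\sum_t\frac{\psi_t}{w_t}\overline{S_t(B)}S_t(B'). \tag{3}$$

Set

$$d:=1-h,\qquad d_0:=1-p,\qquad \mathcal N:=\mathcal D_{1-\theta},\qquad\overline{\mathcal N}:=\mathcal D_{d(u)}.$$

We have $0\preceq\mathcal N\preceq I$ and $\beta u_t/4\le d(u_t)-d_0\le\beta u_t$.

To measure concentration near the ends, put $\tau:=\eta^{1/3}$ and $v_i:=\min\{i,k+1-i\}/k$. Note that $v_i,v_j\le u_t$ whenever $i+j-1=t$. Let $P$ be the coordinate projector onto $\{i:v_i\le\tau\}$. For an exponent $a\in(0,1/4]$, chosen later, define

$$\Phi:=\operatorname{diag}(\phi_i),\qquad\phi_i:=\max\{v_i,\tau\}^{-a},\qquad\|B\|_\Phi:=\max\{\|\Phi B\|,\|B\Phi\|\}.$$

Thus $\|B\|\le\|B\|_\Phi$ and $\|PB\|,\|BP\|\le\tau^a\|B\|_\Phi$. Finally, let $\gamma:=2^a/\sqrt{1-2a}$. We have $\gamma\le2$, and $\gamma\to1$ as $a\to0$.

### 2.2 Three estimates

We use two elementary Fourier facts. Integrals are over $[0,2\pi]$ with normalized measure. First, $\widehat B(\alpha):=\sum_tS_t(B)e^{-\mathrm it\alpha}$ satisfies

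$$S_t(B)=\int\widehat B(\alpha)e^{\mathrm it\alpha}\,d\alpha,\qquad\int|\widehat B|\le\|B\|_*. \tag{4}$$

Indeed, for a rank-one matrix $\widehat B$ is a product of two trigonometric polynomials, so the inequality follows from Cauchy–Schwarz and Parseval. The general case follows from the singular value decomposition.

Second, if $\varphi:[0,1]\to\mathbb R$ is bounded by $\Lambda$ and $\Lambda$-Lipschitz, then

$$\varphi(u_t)=\sum_{m\in\mathbb Z}c_me^{\mathrm i\pi mt/k}\quad\text{with}\quad\sum_m|c_m|\le2\Lambda,\qquad\text{and hence}\qquad[\psi\circ\varphi(u)]\le2\Lambda[\psi]. \tag{5}$$

To see this, expand the even 2-periodic extension of $\varphi$. Then apply Cauchy–Schwarz, using $|c_0|\le\Lambda$ and $\sum\pi^2m^2|c_m|^2\le\Lambda^2$.

The first estimate says that a low-rank matrix can detect a sequence of small bias only through its corners.

**Lemma 1** *If $|\psi_t|\le1$ for all $t$ and $[\psi]\le\eta$, then*

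$$\|\mathcal D_\psi B\|_2\le2\tau\|B\|_*+\|PBP\|. \tag{6}$$

*In particular, if $\operatorname{rank}B\le2r$, then*

$$\sqrt{2r}\,\|\mathcal D_\psi B\|_2\le6r\tau^a\|B\|_\Phi. \tag{7}$$

*Both bounds apply to $\mathcal N-\overline{\mathcal N}$.*

***Proof*** Let $\varphi(u):=1/\max\{u,\tau\}$ and $\psi'_t:=\psi_tu_t\varphi(u_t)$. Substituting (4) into (3), and using (5) with $\Lambda=\tau^{-2}$, gives

$$|\langle\mathcal D_{\psi'}B,B'\rangle|\le[\psi\circ\varphi(u)]\,\|B\|_*\|B'\|_*\le2\tau\|B\|_*\|B'\|_*.$$

By duality, $\|\mathcal D_{\psi'}B\|_2\le2\tau\|B\|_*$. The sequence $\psi-\psi'$ is bounded by 1 and vanishes when $u_t\ge\tau$. Hence $\mathcal D_{\psi-\psi'}B=\mathcal D_{\psi-\psi'}(PBP)$, which proves (6). For (7), use $\|B\|_*\le\sqrt{2r}\|B\|$ and $\|PBP\|\le\tau^a\|B\|_\Phi$. □

The second estimate is a discrete form of the boundedness of averaging under power weights, in the spirit of Muckenhoupt [12].

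**Lemma 2** *If $|\psi_t|\le1$ for all $t$, then $\|\mathcal D_\psi B\|_\Phi\le\gamma\|B\|_\Phi$. Moreover,*

$$\|\overline{\mathcal N}B\|_\Phi\le\gamma d_0\|B\|_\Phi+2\|B\|,\qquad\|\Phi U_\star\|,\ \|\Phi V_\star\|\le2K.$$

***Proof*** Let $I_t$ be the set of the $w_t$ rows meeting anti-diagonal $t$, and put $m_t:=\max\{u_t,\tau\}^{-a}$. For $i\in I_t$ we have $m_t\le\phi_i\le m_t(u_t/v_i)^a$. Each positive integer occurs at most twice among the numbers $kv_i$, so the $j$-th smallest of them is at least $j/2$. Therefore

$$\frac1{w_t}\sum_{i\in I_t}\phi_i^2\le\frac{m_t^2}{w_t}\sum_{j=1}^{w_t}\Big(\frac{2w_t}j\Big)^{2a}\le\gamma^2m_t^2.$$

The case $t=k$ and Assumption 1 give the bounds on $U_\star$ and $V_\star$. By Cauchy–Schwarz on each anti-diagonal,

$$\|\Phi\mathcal D_\psi B\|^2\le\gamma^2\sum_t\psi_t^2m_t^2\sum_{i+j-1=t}|B_{ij}|^2.$$

The same holds for columns. The first claim follows from $m_t\le\phi_i$. For the claim on $\overline{\mathcal N}$, write $\overline{\mathcal N}=d_0\Pi_{\mathbb H}+\mathcal D_{d(u)-d_0}$ and note that $(d(u_t)-d_0)m_t\le1$. □

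The third estimate uses the slope of the profile. It shows that $\overline{\mathcal N}$ has no approximate eigenvector of low rank whose Rayleigh quotient is bounded away from $d_0$ from above. Define

$$b:=\frac1{80K^2},\qquad\xi:=\frac{b\beta}{128r},\qquad\zeta:=\frac{b\xi^2}{4\sqrt{2r}}. \tag{8}$$

Thus $\zeta<b\beta$, and $\zeta$ is a constant multiple of $r^{-5/2}$.

**Lemma 3** *Let $k\ge16r/b$. If $\operatorname{rank}Y\le2r$, $\|Y\|=1$ and $\langle\overline{\mathcal N}Y,Y\rangle\ge d_0+b\beta$, then*

$$\|\overline{\mathcal N}Y-qY\|_2\ge\zeta\qquad\text{for all }q\in[0,1].$$

***Proof*** Put $y_t:=|S_t(Y)|^2/k$. By (4), $y_t\le2r/k$. By (3), $\langle\overline{\mathcal N}Y,Y\rangle\le d_0+\beta\sum y_t$, so $\sum y_t\ge b$.

Since $d'\ge\beta/4$, at most $2(8\xi k/\beta+1)$ indices satisfy $|d(u_t)-q|\le\xi$. Their contribution to $\sum y_t$ is at most $32r\xi/\beta+4r/k\le b/2$. Let $B$ be the Hankel matrix generated by $k^{-1}(d(u_t)-q)S_t(Y)$. Then

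$$\langle\overline{\mathcal N}Y-qY,B\rangle=\sum_t(d(u_t)-q)^2y_t\ge b\xi^2/2.$$

By (4), and (5) with $\Lambda=1$, the matrix $B$ is a superposition of matrices $k^{-1}\mathcal H((e^{\mathrm it\alpha})_t)$ with coefficients of total mass at most $2\|Y\|_*$. Each of these matrices has nuclear norm 1. Hence $\|B\|_*\le2\sqrt{2r}$, and duality completes the proof. □

## 3 One step of pMAP

We consider two starting points:

- **(S1)** $X^0=\mathcal H(\theta)\circ A$, which is the result of applying (2) to the zero matrix.
- **(S2)** $X^0=A$, under the additional condition $[\delta-p]\le\eta$.

Put $L^0:=0$, $\Delta^\nu:=L^\nu-X^\star$ and $e_\nu:=\|\Delta^\nu\|$. Then $\operatorname{rank}\Delta^\nu\le2r$ and

$$X^\nu=X^\star+\mathcal N\Delta^\nu. \tag{9}$$

There is one exception. At $\nu=0$ under (S2), we read $\mathcal N$ as $\mathcal D_{1-\delta}$ and $\overline{\mathcal N}$ as $d_0\Pi_{\mathbb H}$. Lemma 1 applies to their difference too.

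Since $X^\star\in\mathbb M_r$, (9) implies $e_{\nu+1}\le2\|X^\nu-X^\star\|\le2e_\nu$. When $e_\nu>0$, we set

$$Y^\nu:=\frac{\Delta^\nu}{e_\nu},\qquad q_\nu:=\frac{e_{\nu+1}}{e_\nu},\qquad\lambda_\nu:=\langle\mathcal NY^\nu,Y^\nu\rangle,\qquad R_\nu:=\|Y^\nu\|_\Phi\ge1.$$

### 3.1 An almost monotone Rayleigh quotient

Near a matrix of rank $s$, the set $\mathbb M_r$ is a cone up to second order. We need the following quantitative form of this standard fact.

**Lemma 4** *Let $M$ have rank $s\le r$, and put $\sigma:=\sigma_s(M)$.*

*(i) If $L\in\mathcal P_{\mathbb M_r}(M+Z)$ and $G:=L-M$, then $\big|\langle Z,G\rangle-\|G\|^2\big|\le\|Z\|_2\|G\|^2/\sigma$.*

*(ii) If $M+B\in\mathbb M_r$, $\|B\|\le\sigma/2$ and $\lambda\in[0,1]$, then $\operatorname{dist}(M+\lambda B,\mathbb M_r)\le2\|B\|^2/\sigma$.*

***Proof*** (i) The residual $E:=Z-G$ of the truncation satisfies $L^HE=0$, $EL^H=0$ and $\|E\|_2=\sigma_{r+1}(M+Z)\le\|Z\|_2$. With $M^\dagger$ the pseudoinverse, it follows that

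$$\langle E,GM^\dagger G\rangle=\langle E,M\rangle=-\langle E,G\rangle.$$

Now use $\|GM^\dagger G\|_*\le\|G\|^2/\sigma$.

(ii) Work in bases in which $M=\operatorname{diag}(\Sigma,0)$. The Schur complement of the leading block of $M+\lambda B$ is

$$F(\lambda)=\lambda B_{22}-\lambda^2B_{21}(\Sigma+\lambda B_{11})^{-1}B_{12}.$$

We have $\operatorname{rank}F(1)\le r-s$ and $\|F(\lambda)-\lambda F(1)\|\le4\|B_{21}\|\|B_{12}\|/\sigma\le2\|B\|^2/\sigma$. Adding $\lambda F(1)-F(\lambda)$ to the lower right block of $M+\lambda B$ gives a matrix in $\mathbb M_r$. □

The normalized error therefore behaves like the iterate of a truncated power method. The next lemma adapts the monotonicity argument for that method [16]. Put $C_0:=14K/d_0$.

**Lemma 5** *Let $\nu\ge1$, $0<C_0e_\nu<d_0$ and $\lambda_\nu\ge d_0$. Then $e_{\nu+1}>0$ and*

$$q_\nu\ge\lambda_\nu-C_0e_\nu,\qquad|\langle\mathcal NY^\nu,Y^{\nu+1}\rangle-q_\nu|\le C_0e_\nu, \tag{10}$$

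$$\lambda_{\nu+1}\ge\lambda_\nu+\|\mathcal N(Y^{\nu+1}-Y^\nu)\|^2-4C_0e_\nu. \tag{11}$$

***Proof*** Drop the index $\nu$, and put $\epsilon:=Ke\le1/2$ and $G:=\Delta^{\nu+1}/e$. Thus $\|G\|=q\le2$. Lemma 4 and the minimality of $L^{\nu+1}$ give

$$|\langle\mathcal NY,G\rangle-q^2|\le\epsilon q^2,\qquad\|G-\mathcal NY\|\le\|\lambda Y-\mathcal NY\|+2\epsilon.$$

We have $\|\lambda Y-\mathcal NY\|^2=\|\mathcal NY\|^2-\lambda^2\le1$. Squaring the second inequality and inserting the first yields $-q^2-8\epsilon\le-\lambda^2+6\epsilon$. Hence $q\ge\lambda-14\epsilon/d_0>0$. Dividing the first inequality by $q$ completes (10).

With $D:=Y^{\nu+1}-Y$, we have

$$\lambda_{\nu+1}-\lambda=\langle\mathcal ND,D\rangle+2\big(\langle\mathcal NY,Y^{\nu+1}\rangle-\lambda\big).$$

So (11) follows from (10) and $\mathcal N^2\preceq\mathcal N$. □

### 3.2 The error near the ends

The bound $\|PY^\nu P\|\le\tau^aR_\nu$ always holds. Part (ii) of the next lemma squares this bound when all the spare directions are occupied.

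**Lemma 6** *(i) For $\nu\ge0$ and $\nu\ge1$, respectively,*

$$\|\Delta^{\nu+1}\|_\Phi\le2\|\Delta^\nu\|_\Phi+2Ke_{\nu+1}, \tag{12}$$

$$\|\Delta^{\nu+1}\|_\Phi\le\gamma d_0\|\Delta^\nu\|_\Phi+2e_\nu+2Ke_{\nu+1}+\sqrt r\,\tau^{-a}\|(\mathcal N-\overline{\mathcal N})\Delta^\nu\|_2. \tag{13}$$

*(ii) If $\sigma_r(L^\nu)\ge ce_\nu>0$ for some $c\le1$, then $\|PY^\nu P\|\le7Kc^{-1}\tau^{2a}R_\nu^2$.*

***Proof*** (i) Let $Q:=(L^{\nu+1})^\dagger L^{\nu+1}$, an orthogonal projector of rank at most $r$. Since $L^{\nu+1}=X^\nu Q$, we have $\Delta^{\nu+1}Q=(\mathcal N\Delta^\nu)Q$. Also $\Delta^{\nu+1}(I-Q)=-X^\star(I-Q)$. Thus

$$\Delta^{\nu+1}=(\mathcal N\Delta^\nu)Q+U_\star U_\star^H\Delta^{\nu+1}(I-Q).$$

Multiply on the left by $\Phi$ and apply Lemma 2 to obtain the row bound in (12). For (13), split $\mathcal N=\overline{\mathcal N}+(\mathcal N-\overline{\mathcal N})$ and use $\|\Phi ZQ\|\le\tau^{-a}\sqrt r\|Z\|_2$. The column bounds follow by transposition.

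(ii) Drop the index $\nu$, and let $L=U\Sigma V^H$ be a compact singular value decomposition. With $Q_\star:=V_\star V_\star^H$, we have

$$V^H=V^HQ_\star+\Sigma^{-1}U^H\Delta(I-Q_\star).$$

Since $\operatorname{rank}P\le2\tau k$, Assumption 1 gives $\|PU_\star\|_2,\|PV_\star\|_2\le K\sqrt{2\tau}\le2K\tau^{2a}$. Hence

$$\|V^HP\|_2\le2K\tau^{2a}+c^{-1}(\tau^aR+2K\tau^{2a})\le5Kc^{-1}\tau^aR.$$

As in (i), $Y=YVV^H+U_\star U_\star^HY(I-VV^H)$. Therefore $\|PYP\|\le\|PY\|\|V^HP\|_2+\|PU_\star\|_2$, which gives the claim. □

## 4 Exact recovery

### 4.1 Convergence to the true signal

**Theorem 1** *For every $p\in(0,1)$ and $K\ge1$ there is $\beta_0\in(0,p/4]$ such that, for each $\beta\in(0,\beta_0]$, the following holds with a constant $C=C(p,K,\beta)$.*

*Let $r\ge s$, $\eta=\exp(-Cr^5)$ and $k\ge1/\eta$. Suppose that Assumptions 1 and 2 hold, and run (2) from (S1) or (S2), with any choice of nearest points.*

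*(i) For every $\nu\ge0$, we have $\|X^\nu-X^\star\|\le\|L^\nu-X^\star\|$ and*

$$\frac12(1-p)^\nu\le\frac{\|L^\nu-X^\star\|}{\|X^\star\|}\le2(1-p+2\beta)^\nu.$$

*In particular, $X^\nu\to X^\star$.*

*(ii) For all but at most $Cr^5$ indices $\nu$,*

$$\sigma_{r+1}(X^\nu)\ge C^{-1}r^{-5/2}\|X^\nu-X^\star\|.$$

***Proof*** **Step 1 (Constants).** Let $T$ be the least integer with $d_0^T\le\beta^2$, and put $\bar g:=4T\beta/d_0$. As $\beta\to0$, we have $\bar g=O(\beta\log(1/\beta))$. We can therefore choose $\beta_0\le\min\{p/4,d_0\}$ so that, for all $\beta\le\beta_0$,

$$K\bar g\le\frac p2,\qquad\frac{2K\bar g^2}p\le\frac\beta{d_0},\qquad4\bar g^2+4\beta\bar g\le b\beta,\qquad16C_0\beta\le bp. \tag{14}$$

Fix such a $\beta$. Choose $a\in(0,1/4]$ so small that $\chi:=\gamma d_0/(d_0+b\beta)<1$. Define

$$C_1:=\frac3{d_0}+2K,\qquad C_2:=2^{T+1}K(T+1),\qquad C_3:=\max\Big\{\frac{2C_2}{d_0^T},\frac{C_1}{1-\chi}\Big\}.$$

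None of these choices involves $r$, $k$ or $\eta$. Put $\bar R:=C_3C_1^{1+9/\zeta^2}$. By (8), $\log\bar R=O(r^5)$. Hence, if $C$ is large enough, then $k\ge16r/b$ and $\tau=\exp(-Cr^5/3)$ satisfies

$$30Kr\bar R^2\tau^a\le\zeta. \tag{15}$$

**Step 2 (The first $T$ iterations).** We have $e_\nu\le2^\nu$ and $\|\Delta^0\|_\Phi\le2K$. By (12), $\|\Delta^\nu\|_\Phi\le2^{\nu+1}K(\nu+1)\le C_2$ for $\nu\le T$. Then (7) and (15) give

$$\sqrt{2r}\,\|(\mathcal N-\overline{\mathcal N})\Delta^\nu\|_2\le3r\tau^a\bar Rd_0^T\le\beta d_0^T\qquad(\nu\le T). \tag{16}$$

Put $G^\nu:=\Delta^\nu+d_0^\nu X^\star$, which has rank at most $2r$, and $g_\nu:=\|G^\nu\|/d_0^\nu$. We claim that $g_\nu\le4\nu\beta/d_0$ for $\nu\le T$. This is true for $\nu=0$. Assume it for some $\nu<T$, so that $e_\nu\le2d_0^\nu$. By (9), $X^\nu=M+Z$, where

$$M:=(1-d_0^{\nu+1})X^\star,\qquad Z:=d_0\Pi_{\mathbb H}G^\nu+(\overline{\mathcal N}-d_0\Pi_{\mathbb H})\Delta^\nu+(\mathcal N-\overline{\mathcal N})\Delta^\nu.$$

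Let $z:=g_\nu+3\beta/d_0\le\bar g$. The operator $\overline{\mathcal N}-d_0\Pi_{\mathbb H}$ has norm at most $\beta$. With (16), this gives

$$\|Z\|_2\le d_0^{\nu+1}z,\qquad\langle Z,G^{\nu+1}\rangle\le d_0^{\nu+1}z\|G^{\nu+1}\|.$$

Since $G^{\nu+1}=L^{\nu+1}-M$ and $\sigma_s(M)\ge p/K$, Lemma 4(i) and (14) yield

$$g_{\nu+1}\le\frac z{1-Kz/p}\le z+\frac{2Kz^2}p\le g_\nu+\frac{4\beta}{d_0}.$$

This proves the claim. As $\bar g\le1/2$, we obtain

$$\tfrac12d_0^\nu\le e_\nu\le2d_0^\nu\quad(\nu\le T),\qquad R_T\le C_3,\qquad\|Y^T+X^\star\|\le2\bar g. \tag{17}$$

The entries of $X^\star$ have modulus at most $K^2/k$. The anti-diagonals with $u_t\le1/(2K^2)$ contain at most $k^2/(2K^4)$ entries, so they carry at most half of $\|X^\star\|^2$. Hence

$$\langle(\overline{\mathcal N}-d_0\Pi_{\mathbb H})X^\star,X^\star\rangle\ge\frac\beta{16K^2}=5b\beta.$$

By (17), $\|\Pi_{\mathbb H}Y^T\|^2\ge1-4\bar g^2$. Using (14), we conclude that

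$$\langle\overline{\mathcal N}Y^T,Y^T\rangle\ge d_0-4\bar g^2+5b\beta-4\beta\bar g\ge d_0+4b\beta. \tag{18}$$

**Step 3 (The rate).** We prove the following by induction on $\nu\ge T$:

$$e_j>0\ \text{ and }\ R_j\le\bar R\quad(T\le j\le\nu),\qquad d_0+b\beta\le q_j\le d_0+2\beta\quad(T\le j<\nu). \tag{19}$$

The case $\nu=T$ follows from (17). Assume (19), and put $\varepsilon_j:=\|(\mathcal N-\overline{\mathcal N})Y^j\|_2$. By (7) and (15),

$$|\lambda_j-\langle\overline{\mathcal N}Y^j,Y^j\rangle|\le\sqrt{2r}\,\varepsilon_j\le\zeta/3\le b\beta\qquad(T\le j\le\nu). \tag{20}$$

In particular, (18) gives $\lambda_T\ge d_0+3b\beta$. Since $e_T\le2\beta^2$ and $d_0+2\beta\le1-p/2$,

$$4C_0\sum_{j=T}^\nu e_j\le\frac{16C_0\beta^2}p\le b\beta.$$

We may therefore apply Lemma 5 successively at $j=T,\dots,\nu$. Summing (11), and using $\lambda_{\nu+1}\le1$, gives

$$\lambda_j\ge d_0+2b\beta\quad(T\le j\le\nu+1),\qquad\sum_{j=T}^\nu\|\mathcal N(Y^{j+1}-Y^j)\|^2\le1. \tag{21}$$

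The operator $\overline{\mathcal N}$ has norm at most $d_0+\beta$. So (10), (20) and (21) give

$$d_0+b\beta\le q_\nu\le d_0+\beta+\sqrt{2r}\,\varepsilon_\nu+C_0e_\nu\le d_0+2\beta.$$

It remains to show that $R_{\nu+1}\le\bar R$.

**Step 4 (The corners).** Call $j\in\{T,\dots,\nu\}$ *good* if $j>T$ and $\|\mathcal N(Y^j-Y^{j-1})\|\le\zeta/3$. By (21), at most $1+9/\zeta^2$ indices are not good. At every index, (12) gives

$$R_{j+1}\le2R_j/d_0+2K\le C_1R_j. \tag{22}$$

Let $j$ be good. From (9),

$$\frac{X^{j-1}-L^j}{e_{j-1}}=(\overline{\mathcal N}Y^j-q_{j-1}Y^j)+(\mathcal N-\overline{\mathcal N})Y^j-\mathcal N(Y^j-Y^{j-1}).$$

By (20) and (21), Lemma 3 applies to $Y^j$. The first term on the right thus has spectral norm at least $\zeta$, while each of the others has spectral norm at most $\zeta/3$. Consequently,

$$\sigma_r(L^j)\ge\sigma_{r+1}(X^{j-1})\ge\frac\zeta3e_{j-1}\ge\frac\zeta3e_j. \tag{23}$$

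Now (6), Lemma 6(ii) and (15) imply

$$\sqrt r\,\tau^{-a}\varepsilon_j\le3r\tau^{1-a}+21K\sqrt r\,\zeta^{-1}\tau^a\bar R^2\le1.$$

Dividing (13) by $e_{j+1}\ge(d_0+b\beta)e_j$, we obtain

$$R_{j+1}\le\chi R_j+C_1\le\max\{R_j,C_3\}. \tag{24}$$

The quantity $\max\{R_j,C_3\}$ equals $C_3$ at $j=T$. By (24) it does not increase at a good index, and by (22) it grows by a factor of at most $C_1$ at any other index. Hence $R_{\nu+1}\le\bar R$, and the induction is complete.

Part (i) follows from (9), (17) and (19). Inequality (23) holds for all but at most $T+1+9/\zeta^2$ indices. Since $\|X^{j-1}-X^\star\|\le e_{j-1}$, this gives (ii) when $C$ is large enough. □

***Remark 1*** (On the singular value gap) If $r>s$, then $\sigma_r(X^\nu)\le\|X^\nu-X^\star\|$. By part (ii), the ratio $\sigma_{r+1}(X^\nu)/\sigma_r(X^\nu)$ eventually stays bounded away from zero. The discarded singular values thus remain comparable to the smallest retained one, and this is what keeps the corners out of the truncation.

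***Remark 2*** (On the proof) Inequality (24) is a drift condition of the kind used to keep a Markov chain away from infinity [11]. Lemma 1 plays the role of a restricted isometry away from the corners. As with Pauli measurements [9], such a bound is possible because the normalized long anti-diagonals have small spectral norm.

### 4.2 Random sampling

We now return to the weights of [13, Sect. 5.2].

**Corollary 1** *Fix $p\in(0,1)$, $K\ge1$ and $0<\varrho\le\beta_0/p$. There are $c>0$ and $n_0$ such that the following holds for odd $n\ge n_0$. Let $\Omega_0$ contain each index independently with probability $p$. With probability at least $1-16n^{-2}$, simultaneously for*

- *every $\Omega$ obtained from $\Omega_0$ by deleting at most $n^{2/3}$ indices,*
- *every $X^\star$ satisfying Assumption 1, and*
- *every $r$ with $s\le r\le c(\log n)^{1/5}$,*

*pMAP with $\omega_t=\delta_t/\sqrt{w_t}$, $\rho=\varrho/k$ and $X^0=A$ satisfies*

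$$\|X^\nu-X^\star\|\le2(1-p+2p\varrho)^\nu\|X^\star\|\qquad\text{for all }\nu\ge0.$$

***Proof*** Here $\theta_t=\delta_t/(1+\varrho u_t)$, with $\varrho\le1/4$. The function $h(u):=p/(1+\varrho u)$ has the slope required in Assumption 2, with $\beta=p\varrho$. By (5), $[\theta-h(u)]\le2[\delta-p]$.

Let $\delta^0$ be the indicator of $\Omega_0$. Apply Hoeffding's inequality to the real and imaginary parts of $\sum_t(\delta_t^0-p)e^{\mathrm it\alpha}$ at $4n^2$ equally spaced points. With probability at least $1-16n^{-2}$, all these parts have modulus at most $\sqrt{2n\log n}$. The derivative of the sum is bounded by $n^2$. On this event, every admissible $\Omega$ therefore satisfies

$$[\delta-p]\le\frac{2\sqrt{2n\log n}+1+n^{2/3}}k=O(n^{-1/3}).$$

Take $c:=(4C)^{-1/5}$, so that $\eta\ge n^{-1/4}$. For large $n$, Theorem 1 applies with (S2). □

The deleted indices may include the first and last $\lfloor n^{2/3}/2\rfloor$ samples. For large $n$, problem (1) then has an affine space of exact solutions of dimension $r-s$ through $X^\star$, and pMAP still extrapolates the signal correctly. The scaling of $\rho$ agrees with the initial value $10^{-2}|\Omega|/n^2$ used in [13].

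### 4.3 The role of the slope

Every $\theta\in[0,1)^n$ arises from some choice of weights. We compare two choices that can be made arbitrarily close to each other.

**Proposition 1** *Let Assumption 1 hold, with $x_1^\star\ne0$, $r>s$ and $\Omega=\{2,\dots,n\}$. Let $p\in(0,1)$, and start pMAP from (S1).*

*(i) If $\theta_t=p$ on $\Omega$, then $X^\nu\to A\ne X^\star$.*

*(ii) If $\theta_t=p-\beta u_t$ on $\Omega$, where $0<\beta\le\beta_0$ and $k\ge\exp(Cr^5)$ with $C$ as in Theorem 1, then $X^\nu\to X^\star$.*

***Proof*** (i) The matrices $A$ and $X^\star$ differ in one entry, so every multiple of $A$ belongs to $\mathbb M_r\cap\mathbb H$. Since $X^0=pA$ and $A_{11}=0$, induction in (2) gives $X^\nu=(1-(1-p)^{\nu+1})A$.

(ii) With $h(u):=p-\beta u$, we have $[\theta-h(u)]\le1/k\le\eta$. Apply Theorem 1. □

In case (i), $[\theta-p]\le1/k$. So Theorem 1 is false for $\beta=0$, however small $\eta$ is chosen.

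## 5 Conclusion

An overestimated rank usually destroys uniqueness in Hankel matrix completion. For long, incoherent, well-conditioned signals with sufficiently uniform sampling, we have shown that pMAP still reaches the true signal if its weights increase slightly towards the ends. The usual anti-diagonal weights, combined with a small positive penalty, have this property.

Our results concern square matrices, noiseless data, a fixed penalty and a fixed sampling density. The constants are large, and the requirement $k\ge\exp(Cr^5)$ does not cover the sizes tested in [13]. We do not know whether it can be replaced by a polynomial bound. Proposition 1 also leaves open whether constant weights can succeed under purely random sampling, where the sampling noise might itself occupy the spare directions. That question is closer to Cadzow's original, unweighted method [1].
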